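# IDEAL DENOISING FOR SIGNALS IN COLORED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Johnstone showed that, in white Gaussian noise, thresholding in an empirically chosen basis comes within a logarithmic factor of an oracle that knows the best basis of a library. Ferrando and Pyke extended this to strict sub-Gaussian white noise and suggested that colored noise could be treated as well. For every tree-structured library and every covariance, we determine up to absolute constants the smallest thresholds for which an oracle inequality with leading constant one can hold. Two passes of the best basis algorithm attain them. For Haar wavelet packets in fractional Gaussian noise we find a phase transition at Hurst index $H=3/4$. Below it, the optimal factor over the oracle risk has order $\log n$. Above it, the factor is $n^{2H-3/2+o(1)}$, and the lower bound holds for every estimator and every wavelet filter.

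**Key words:** Signal Denoising. Adaptive Basis Selection. Oracle Inequalities. Colored Noise. Long Memory. Walsh Wave Packets.

**Subject classification:** 42C40, 62C20, 62G08, 94A12

## 1. Introduction

A signal $s\in\mathbb R^n$ is observed as $y=s+z$, where the noise $z$ has mean zero and covariance $\Sigma$. Given a library $\mathcal L$ of orthonormal bases, ideal denoising asks for an estimator such that, with high probability,

$$\|\hat s-s\|^2\le L\,\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B).\tag{1}$$

Here $\mathcal R(s,\mathcal B)$ is the risk of an oracle that knows which coefficients in $\mathcal B$ are worth keeping. One wants $L$ to be logarithmic in the size of the library.

Donoho and Johnstone [1] proved (1) for white Gaussian noise, and Ferrando and Pyke [2] proved it for strict sub-Gaussian white noise. Section 5 of [2] proposes an extension to colored noise, and Appendix B there allows direction dependent thresholds. For a single basis the color of the noise costs nothing [3]. For a library, the bounds known to us charge each coefficient for the largest eigenvalue of $\Sigma$. In long memory noise this loses a power of $n$.

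We give two results on this question.

- For any tree library of size $M$ and any covariance, the best basis algorithm satisfies (1) with $L=O(\rho\log M)$. The number $\rho$ depends only on pairs of library subspaces. For the version of (1) with leading constant one, the order $\rho\log M$ is both attainable and necessary, for each library and each covariance (Theorems 1 and 2).
- For Haar wavelet packets in fractional noise, $\rho$ is bounded when $H<3/4$, although $\|\Sigma\|$ grows like $n^{2H-1}$ for $H>1/2$. When $H>3/4$, no estimator satisfies (1) with a subpolynomial factor (Theorem 3).

The proofs in [1, 2] bound the projection of the noise on exponentially many subspaces. We use a pruning lemma to show that at most $2M$ linear functionals of the noise control all bases of a tree. The result on fractional noise rests on an inequality for arbitrary, possibly very ill-conditioned, sums of Walsh wave packets.

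Section 2 recalls earlier results and Section 3 gives the set-up. Section 4 treats general covariances, and Section 5 treats fractional noise. Section 6 discusses the scope of the results. Appendix A contains two lemmas on the noise, and Appendix B proves the wave packet inequality.

## 2. Summary of Earlier Results

Throughout, $\Sigma$ is positive definite and $\|\cdot\|$ is the Euclidean or $L^2$ norm. We write

$$x_e=\langle x,e\rangle,\qquad \sigma^2(\xi)=\langle\Sigma\xi,\xi\rangle,\qquad c(A)=\sum_{e\in A}\sigma^2(e),$$

where $A$ is a finite set of unit vectors. The standard basis is denoted by $\mathcal U$.

### 2.1. The oracle and the algorithm

An oracle that keeps or discards each coefficient has risk

$$\mathcal R(s,\mathcal B)=\sum_{e\in\mathcal B}\min\big(s_e^2,\sigma^2(e)\big),\qquad \mathcal R^\star(s)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B).$$

For $\Lambda>0$ define the entropy

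$$\mathcal E_\Lambda(x,\mathcal B)=\sum_{e\in\mathcal B}\min\big(x_e^2,\Lambda\sigma^2(e)\big),\qquad \mathcal E^\star_\Lambda(x)=\min_{\mathcal B\in\mathcal L}\mathcal E_\Lambda(x,\mathcal B).$$

If $\Lambda\ge1$, then $\mathcal E^\star_\Lambda\le\Lambda\mathcal R^\star$. The *best basis estimator* $\hat s^\star$ selects a basis minimizing $\mathcal E_\Lambda(y,\mathcal B)$ and keeps the coefficients with $y_e^2>\Lambda\sigma^2(e)$.

### 2.2. Known inequalities

Let $M_n$ be the number of distinct vectors in the library. In white noise, [1, 2] show that $\hat s^\star$ satisfies (1) with $L=O(\log M_n)$, with probability at least $1-e/M_n$. Johnstone and Silverman [3] obtain a logarithmic factor for one basis and any Gaussian covariance.

Selection among general subspaces $V$ in correlated Gaussian noise is studied by Gendre [4] and by Caron, Dedecker and Michel [5]. Given prior weights $\pi_V$, Theorem 2.1 of [5] uses a penalty of order

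$$\operatorname{tr}(\Pi_V\Sigma)+\|\Sigma\|\big(1+\log(1/\pi_V)\big),\tag{2}$$

where $\Pi_V$ is the orthogonal projection on $V$. With the usual weights for a library, the second term is of order $\|\Sigma\|\log M_n$ per retained coefficient. The oracle pays only the trace.

## 3. Tree Libraries and Colored Noise

**Definition 1.** Consider a finite rooted tree in which each node $u$ carries a nonzero subspace $X_u$ with an orthonormal basis $\mathcal B_u$. The root carries $\mathbb R^n$, and the space at an internal node is the orthogonal sum of the spaces at its children. A *cut of $u$* is either $\{u\}$ or, if $u$ is internal, a union of one cut from each child. The *tree library* consists of the bases $\mathcal B_P=\bigcup_{u\in P}\mathcal B_u$, where $P$ is a cut of the root. Its *size* is $M=\sum_u\dim X_u$.

The wavelet packet and local cosine libraries of [6] have this form, with $M=O(n\log n)$. A node may have just one child, so any list of $k$ bases is a tree library of size $kn$.

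**Definition 2.** The *coupling constant* $\rho=\rho(\mathcal L,\Sigma)$ is the smallest number such that

$$\sigma^2(\xi)\le\rho\,c(A)\,\|\xi\|^2\tag{3}$$

whenever $\mathcal B,\mathcal B'\in\mathcal L$, $A\subset\mathcal B\cup\mathcal B'$ and $\xi\in\operatorname{span}A$.

Always $\rho\ge1$. Equality holds for white noise. By the Cauchy–Schwarz inequality, it also holds for a single basis and any $\Sigma$. On the other hand, take $\Sigma=\operatorname{diag}(1,\varepsilon^{-2})$, and let $\mathcal L$ consist of $\mathcal U$ and its rotation by a small angle $\varepsilon$. The first vectors of the two bases span the plane, and so $\rho\ge\varepsilon^{-2}/3$.

**Definition 3.** Let $0<\delta<1/2$. A number $t\ge1$ is a *$\delta$-level* for the noise if

$$\mathbb P\big(|\langle z,\xi\rangle|>t\,\sigma(\xi)\big)\le\frac{\delta}{2M}\quad\text{for every }\xi\in\mathbb R^n.\tag{4}$$

**Remark 1.** As in [2], the vector $z$ is called strict sub-Gaussian if $\mathbb E\,e^{\langle z,\xi\rangle}\le e^{\sigma^2(\xi)/2}$ for all $\xi$. Chernoff's bound then allows $t^2=2\log(4M/\delta)$. Condition (4) also covers heavier tails. For example, any centered log-concave vector admits $t=O(\log(M/\delta))$.

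For numbers $G_u$ attached to the nodes, write $G(P)=\sum_{u\in P}G_u$. The next lemma compares all cuts by making one comparison per node.

**Lemma 1.** *Let $G_u\ge0$. For each internal node $u$ there is a cut $P'_u$ of $u$, depending only on $G$, with the following property. If $\eta>0$ and the real numbers $N_u$ satisfy*

$$|N_u-N(P'_u)|\le\eta\big(G_u+G(P'_u)\big)\quad\text{for all internal }u,\tag{5}$$

*then $|N(P)-N(\tilde P)|\le9\eta\big(G(P)+G(\tilde P)\big)$ for all cuts $P,\tilde P$ of the root.*

*Proof.* We prune from the leaves upward, keeping a node only if it gains a factor of two. At a leaf put $P_u=\{u\}$. At an internal node let $P'_u$ be the union of the $P_v$ over its children. Put $P_u=\{u\}$ if $2G_u<G(P'_u)$, and $P_u=P'_u$ otherwise. In all cases

$$G(P_u)\le2G_u,\qquad |N_u-N(P_u)|\le3\eta G_u.\tag{6}$$

Next we construct numbers $\mu_u$ from the root downward, so that $\mu_u$ is the sum of the $\mu_v$ over the children of $u$ and

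$$|\mu_u-N(P_u)|\le3\eta\,G(P_u).\tag{7}$$

At the root take $\mu_u=N(P_u)$. If (7) holds at an internal node $u$, then

$$|\mu_u-N(P'_u)|\le3\eta\,G(P'_u).$$

This is (7) when $P_u=P'_u$. Otherwise the left side is at most $3\eta G_u+\eta(G_u+G(P'_u))$, and $2G_u<G(P'_u)$. Now distribute the difference $\mu_u-N(P'_u)$ among the children in proportion to $G(P_v)$, and let $\mu_v$ be $N(P_v)$ plus its share. If $G(P'_u)=0$, the difference is zero. This gives (7) at the children.

By (6) and (7), $|N_u-\mu_u|\le9\eta G_u$ at every node. Since $\mu(P)$ has the same value for all cuts of the root, the lemma follows. □

**Remark 2.** Lemma 1 was suggested by the embedding of outerplanar graphs into random trees with constant distortion, due to Gupta, Newman, Rabinovich and Sinclair [7]. Here cuts play the role of paths.

## 4. Optimal Thresholds for a Library of Bases

For a cut $P$ of the root, let $\hat A_P=\{e\in\mathcal B_P: y_e^2>\Lambda\sigma^2(e)\}$, and put

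$$\hat s_P=\sum_{e\in\hat A_P}y_e\,e,\qquad \hat b(P)=\Lambda\,c(\hat A_P).$$

Then $\hat s^\star=\hat s_{P_1}$, where $P_1$ minimizes $\|y-\hat s_P\|^2+\hat b(P)$. To obtain leading constant one we add a second pass. Let $P_2$ minimize

$$\|y-\hat s_P\|^2+\tfrac14\hat b(P)-\tfrac14\|\hat s_P-\hat s^\star\|^2,$$

and set $\bar s=\frac12(\hat s_{P_1}+\hat s_{P_2})$. This step adapts the two-step aggregation procedures of Audibert [8] and of Dai, Rigollet and Zhang [9]. Both criteria are sums over the nodes of $P$. Given the coefficients of $y$ and $\hat s^\star$, the dynamic program of [6] minimizes them in $O(M)$ operations.

**Theorem 1.** *Let $\mathcal L$ be a tree library, let $t$ be a $\delta$-level for the noise, and let $\Lambda\ge10^8\rho\,t^2$. For every $s$, with probability at least $1-\delta$,*

$$\|\hat s^\star-s\|^2\le2\,\mathcal E^\star_{2\Lambda}(s)\le4\Lambda\,\mathcal R^\star(s)\qquad\text{and}\qquad\|\bar s-s\|^2\le\mathcal E^\star_{2\Lambda}(s).$$

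*Proof.* Put $\eta=10^{-4}$ and $\Lambda_e=\Lambda\sigma^2(e)$. We first control the noise along deterministic approximations of $s$. For each node define

$$A_u=\{e\in\mathcal B_u:s_e^2>4\Lambda_e\},\qquad s^u=\sum_{e\in A_u}s_e\,e,\qquad b_u=\Lambda\,c(A_u),$$

and write $s^P=\sum_{u\in P}s^u$. Let $P_o$ minimize $\mathcal E_{2\Lambda}(s,\mathcal B_P)$, and put $s^o=s^{P_o}$. With $\Pi_u$ the projection on $X_u$, set

$$x_u=s^u-\Pi_us^o,\qquad G_u=\|x_u\|^2+b_u,\qquad N_u=\langle z,x_u\rangle.$$

The cuts $P'_u$ given by Lemma 1 are deterministic. We have $N_u-N(P'_u)=\langle z,\xi_u\rangle$, where

$$\xi_u=x_u-\sum_{v\in P'_u}x_v=s^u-s^{P'_u}.$$

Both $\{u\}$ and $P'_u$ extend to cuts of the root, so (3) applies to $\xi_u$. Since the $x_v$, $v\in P'_u$, are orthogonal,

$$\sigma^2(\xi_u)\le\frac{\rho}{\Lambda}\big(b_u+b(P'_u)\big)\cdot2\Big(\|x_u\|^2+\sum_{v\in P'_u}\|x_v\|^2\Big)\le\frac\rho\Lambda\big(G_u+G(P'_u)\big)^2.$$

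Apply (4) to the $\xi_u$ and to the library vectors, at most $2M$ vectors in all. With probability at least $1-\delta$, condition (5) holds and $|z_e|\le\eta\sqrt{\Lambda_e}$ for every library vector $e$. We work on this event. Since $N(P_o)=0$ and $G(P_o)=b(P_o)$, Lemma 1 gives, for every cut $P$ of the root,

$$|\langle z,s^P-s^o\rangle|\le9\eta\big(\|s^P-s^o\|^2+b(P)+b(P_o)\big).\tag{8}$$

Next we pass to the empirical quantities. For $u\in P$ we have $A_u\subset\hat A_P$, so $b(P)\le\hat b(P)$. The vector $\hat s_P-s^P$ is a combination of the $e\in\hat A_P$, with coefficients of modulus at most $3\sqrt{\Lambda_e}$. Hence

$$\|\hat s_P-s^P\|^2\le9\,\hat b(P),\qquad|\langle z,\hat s_P-s^P\rangle|\le3\eta\,\hat b(P).$$

For $i\in\{o,1,2\}$, abbreviate $\hat s_i=\hat s_{P_i}$, $\hat b_i=\hat b(P_i)$ and $r_i=\|\hat s_i-s\|^2$. Then

$$\|s^P-s^o\|^2\le3\|\hat s_P-\hat s_o\|^2+27\big(\hat b(P)+\hat b_o\big).$$

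Substituting in (8), and using $510\eta\le1/16$, we obtain for every $P$

$$2|\langle z,\hat s_P-\hat s_o\rangle|\le\tfrac1{16}\big(\|\hat s_P-\hat s_o\|^2+\hat b(P)+\hat b_o\big).\tag{9}$$

We also have

$$r_o+\tfrac34\hat b_o\le\mathcal E^\star_{2\Lambda}(s).\tag{10}$$

Indeed, a retained coefficient contributes at most $(\eta^2+\frac34)\Lambda_e\le(1-\eta)^2\Lambda_e\le\min(s_e^2,\Lambda_e)$ to the left side. A discarded one contributes $s_e^2$, which is at most $(1+\eta)^2\Lambda_e\le2\Lambda_e$.

Let $D_1=\|\hat s_1-\hat s_o\|^2$ and $D_2=\|\hat s_1-\hat s_2\|^2$. Compare each minimizer with $P_o$, expand $y=s+z$, and apply (9). This yields

$$r_1+\hat b_1\le r_o+\hat b_o+\tfrac1{16}(D_1+\hat b_1+\hat b_o),\tag{11}$$

$$r_2+\tfrac14\hat b_2-\tfrac14D_2\le r_o+\tfrac14\hat b_o-\tfrac14D_1+\tfrac1{16}(2D_1+2D_2+\hat b_2+\hat b_o).\tag{12}$$

Since $D_1\le2r_1+2r_o$, inequality (11) gives $r_1+\hat b_1\le\frac97(r_o+\hat b_o)$. By (10), this is at most $\frac{12}7\mathcal E^\star_{2\Lambda}(s)$. Adding (11) and (12) gives

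$$2\|\bar s-s\|^2=r_1+r_2-\tfrac12D_2\le2r_o+\tfrac{11}8\hat b_o,$$

and (10) completes the proof. □

The converse holds for every library. Let $q_\delta$ be the upper $\delta$-quantile of the standard normal law.

**Theorem 2.** *Let $z\sim\mathcal N(0,\Sigma)$. Suppose that some estimator satisfies $\|\hat s-s\|^2\le\mathcal E^\star_\Lambda(s)$ with probability at least $1-\delta$, for every $s$. Then $\Lambda\ge\rho\,q_\delta^2$.*

*Proof.* Take $A\subset\mathcal B\cup\mathcal B'$ and a unit vector $\xi\in\operatorname{span}A$. Write $\xi=v-v'$ with $v\in\operatorname{span}(A\cap\mathcal B)$ and $v'\in\operatorname{span}(A\cap\mathcal B')$. For $0<\tau<q_\delta$, put

$$h=\frac{\tau\,\Sigma\xi}{\sigma(\xi)},\qquad a=\langle h,\xi\rangle=\tau\sigma(\xi),\qquad s_\pm=a(v+v')\pm h.$$

Then $s_+-2av=h-a\xi$ and $s_--2av'=a\xi-h$. Using $\mathcal B$ for $s_+$ and $\mathcal B'$ for $s_-$, we get

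$$\mathcal E^\star_\Lambda(s_\pm)\le\|h-a\xi\|^2+\Lambda c(A)=\|h\|^2-a^2+\Lambda c(A).$$

Since $\langle\Sigma^{-1}h,h\rangle=\tau^2$, Lemma 2 in Appendix A shows that the right side is at least $\|h\|^2$. Thus $\Lambda c(A)\ge\tau^2\sigma^2(\xi)$. Let $\tau\to q_\delta$ and maximize over $A$ and $\xi$. □

**Corollary 1.** *Let $\mathcal L$ be a tree library of size $M\ge3$, and let $z\sim\mathcal N(0,\Sigma)$. Let $\Lambda^\star$ be the infimum of those $\Lambda$ for which some estimator satisfies $\|\hat s-s\|^2\le\mathcal E^\star_\Lambda(s)$ with probability at least $1-1/M$, for every $s$. Then, with absolute constants,*

$$\Lambda^\star\asymp\rho(\mathcal L,\Sigma)\,\log M.$$

*The upper bound holds for all strict sub-Gaussian noise with covariance $\Sigma$.*

This follows from Theorems 1 and 2, Remark 1, and $q_{1/M}^2\asymp\log M$.

## 5. Wavelet Packets and Fractional Noise

Let $n=2^J\ge4$, $0<H<1$ and $\alpha=2H-1$. In this section $\Sigma$ is the covariance of $n$ consecutive terms of a stationary sequence whose spectral density satisfies

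$$f(\omega)\asymp|\omega|^{-\alpha},\qquad|\omega|\le\pi.\tag{13}$$

Fractional Gaussian noise with Hurst index $H$ is an example. Constants may depend on $H$ and on the constants in (13), but not on $n$.

A *wavelet packet library* is obtained by iterating a periodized orthogonal filter pair to depth $J$, starting from $\mathcal U$. As usual, the high-pass filter annihilates constants. The size is $M=n(J+1)$. Let $L_n^\star$ be the infimum of those $L$ for which, in Gaussian noise, some estimator satisfies (1) with probability at least $1-1/M$ for every $s$.

**Theorem 3.** *Assume (13).*

*(a) For every wavelet packet library, $L_n^\star\ge c\,n^{(2H-3/2)_+}\log n$.*

*(b) For the Haar filter and $H<3/4$, we have $\rho\le C$. Hence $L_n^\star\asymp\log n$.*

*(c) For the Haar filter and $H\ge3/4$, we have $\rho\le C_\varepsilon n^{2H-3/2+\varepsilon}$ for every $\varepsilon>0$. Hence $L_n^\star=n^{2H-3/2+o(1)}$.*

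*The upper bounds are attained by $\hat s^\star$, and hold for all strict sub-Gaussian noise with covariance $\Sigma$.*

### 5.1. Walsh wave packets

We use the Walsh phase plane $\mathbb R_+\times\mathbb R_+$; see [10, 11]. A *rectangle* is a product $R=I\times F$ of dyadic intervals with area $|R|\ge1$. Its *duration* is $|I|$, and we write $\omega_R=\sup F$. A *tile* is a rectangle of area one.

The Walsh functions are given by $W_0=\mathbf 1_{[0,1)}$ and

$$W_{2l}(x)=W_l(2x)+W_l(2x-1),\qquad W_{2l+1}(x)=W_l(2x)-W_l(2x-1).$$

The tile $p=2^j[k,k+1)\times2^{-j}[l,l+1)$ carries the wave packet $e_p(x)=2^{-j/2}W_l(2^{-j}x-k)$. We shall use the standard identity

$$|\langle e_p,e_{p'}\rangle|^2=|p\cap p'|.\tag{14}$$

Identify $\mathbb R^n$ with the functions on $[0,n)$ that are constant between integers. The vectors of the Haar library are then the $e_p$ with $p\subset[0,n)\times[0,1)$.

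Let $E_j$ average over the dyadic intervals of length $2^j$, and let $\Delta_j=E_{j-1}-E_j$. By (14), $E_j$ fixes $e_p$ if $p$ lies in the strip $\mathbb R_+\times[0,2^{-j})$, and annihilates $e_p$ if $p$ is disjoint from that strip. Define

$$\|h\|_\alpha^2=\sum_{j\in\mathbb Z}2^{j\alpha}\|\Delta_jh\|^2.$$

Lemma 3 in Appendix A shows that $\sigma^2(h)\asymp\|h\|_\alpha^2$ on $\mathbb R^n$. If $h$ is supported in a dyadic interval $I$, then

$$\|\Delta_jh\|^2=2^{-j}\Big(\int h\Big)^2\quad\text{for }2^j>|I|.\tag{15}$$

A dyadic interval that does not contain $0$ lies in a single octave $[2^{-j},2^{1-j})$. Together with (15), this gives

$$\|e_p\|_\alpha^2\asymp\omega_p^{-\alpha}.\tag{16}$$

The main estimate is the following. It is proved in Appendix B and requires no orthogonality among the packets.

**Proposition 1.** *Let $0<\alpha<1/2$. For every finite set $\mathcal A$ of tiles and every $h\in\operatorname{span}\{e_p:p\in\mathcal A\}$,*

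$$\|h\|_\alpha^2\le C_\alpha\Big(\sum_{p\in\mathcal A}\omega_p^{-\alpha}\Big)\|h\|^2.$$

### 5.2. Proof of Theorem 3

We begin with the bounds on $\rho$. For $0<\alpha<1/2$, Proposition 1, Lemma 3 and (16) give $\rho\le C$. For $\alpha\le0$, the inequality of Proposition 1 is immediate, because $\Delta_jh=0$ unless $2^{-j}<\max_p\omega_p$. So $\rho\le C$ in this case too.

For $\alpha\ge1/2$, we may assume $\varepsilon<1/2$ and put $\alpha'=1/2-\varepsilon$. By (15), $\|h\|_\alpha^2\le Cn^{\alpha-\alpha'}\|h\|_{\alpha'}^2$ on $\mathbb R^n$. Library tiles have $\omega_p\le1$, so $\omega_p^{-\alpha'}\le\omega_p^{-\alpha}$. Proposition 1 at $\alpha'$ therefore gives $\rho\le C_\varepsilon n^{\alpha-1/2+\varepsilon}$. Theorem 1 now yields the upper bounds on $L_n^\star$.

For (a) we use the Dirac comb, the extremal signal in the uncertainty principle of Donoho and Stark [12]. Let $\ell\le n$ be a power of two. One filtering step halves the period of a sequence. After $\log_2\ell$ steps, an $\ell$-periodic signal has become $\ell$ constant sequences, and each of these continues only along its low-pass branch. The $\ell$-periodic signals thus lie in the span of $\ell$ vectors of the deepest basis. By dimension, they fill this span. The case $\ell=1$ shows that one of these vectors is $\pm e_0$, where $e_0=n^{-1/2}(1,\dots,1)$.

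Let $A$ consist of the other $\ell-1$ vectors. They span the $\ell$-periodic signals of mean zero. On this space, $\Delta_j$ has rank at most $\ell2^{-j}$ for $2\le2^j\le\ell$, and vanishes for all other $j$. Hence

$$c(A)\le C\sum_{j\ge1}2^{j\alpha}\,\ell\,2^{-j}\le C\ell.\tag{17}$$

By Lemma 3 and (15), $\sigma^2(e_0)\le Cn^\alpha$ and $\sigma^2(x)\ge cn^\alpha\langle x,e_0\rangle^2$ for all $x$. The latter says that $\langle\Sigma^{-1}e_0,e_0\rangle\le Cn^{-\alpha}$. Take $\theta^2=c_1n^\alpha\log n$ with $c_1$ small. By Lemma 2, any attainable factor $L$ satisfies

$$\theta^2\le4L\max\big(\mathcal R^\star(s),\mathcal R^\star(s')\big)\quad\text{whenever }s-s'=\theta e_0.$$

The pair $s=\theta e_0$, $s'=0$ gives $L\ge c\log n$.

Now let $\ell=2^{\lfloor J/2\rfloor}$. Let $s$ be constant on the multiples of $\ell$ and zero elsewhere, scaled so that $\langle s,e_0\rangle=\theta$. The basis $\mathcal U$ gives $\mathcal R^\star(s)\le Cn/\ell$. The signal $s'=s-\theta e_0$ lies in $\operatorname{span}A$, so (17) gives $\mathcal R^\star(s')\le C\ell$. Both bounds are $O(\sqrt n)$, and therefore $L\ge c\,n^{\alpha-1/2}\log n$. □

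**Remark 3.** The same transition occurs for the library formed by $\mathcal U$ and the real Fourier basis. Let $H\ge1/2$, and let $A$ contain $k_1$ spikes and $k_2$ sinusoids. If $k_1k_2\le n/8$, the Gram matrix of $A$ is at least $\frac12\mathrm{Id}$, so (3) holds with constant $2$. Otherwise $c(A)\ge c\sqrt n$, while $\|\Sigma\|\le Cn^\alpha$. Hence $\rho\le Cn^{(\alpha-1/2)_+}$. The proof of (a) also applies, since $\ell$ sinusoids span the $\ell$-periodic signals. For this library, then, $L_n^\star\asymp n^{(2H-3/2)_+}\log n$ for all $1/2\le H<1$.

**Comparison of factors.** For $H>1/2$, the penalty (2) leads to a factor of order $n^{2H-1}\log n$. For Haar packets, Theorem 3 removes the whole power when $H<3/4$. When $H\ge3/4$ it gains $n^{1/2-o(1)}$, and no estimator can gain a larger power.

## 6. Discussion

The estimators use only the variances $\sigma^2(e)$ of the library vectors and an upper bound for $\rho t^2$. The proof of Theorem 1 does not need $\Sigma$ to be the covariance. Any positive definite operator satisfying (4) may be used in the definitions, for instance a companion operator of a sub-Gaussian vector in the sense of [2]. In particular, tree libraries do not require the exponential second moment inequality used there. We have not tried to optimize the numerical constant.

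The results have three limitations. First, $M$ is the size of a tree representation, and for an unstructured library it can be much larger than $M_n$. Second, the general converse in Theorem 2 concerns the inequality with leading constant one. For the weaker form (1), we have proved matching lower bounds only in Section 5. Third, we have not determined whether $\rho$ is bounded for Haar packets at $H=3/4$, or whether Theorem 3(b) holds for smoother filters.

## Appendix A. Noise Results

Both lemmas are standard in substance. We include proofs of the forms used above.

**Lemma 2.** *Let $z\sim\mathcal N(0,\Sigma)$ and $\langle\Sigma^{-1}(s-s'),s-s'\rangle<4q_\delta^2$. Suppose that an estimator is within distance $r$ of the true signal with probability at least $1-\delta$, both under $s$ and under $s'$. Then $\|s-s'\|\le2r$.*

*Proof.* Otherwise the two balls are disjoint, and the estimator gives a test whose error probabilities sum to at most $2\delta$. By the Neyman–Pearson lemma, the least possible sum is $2\,\mathbb P(\mathcal N(0,1)>d/2)$, where $d^2=\langle\Sigma^{-1}(s-s'),s-s'\rangle$. This exceeds $2\delta$. □

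**Lemma 3.** *Under (13), $\sigma^2(x)\asymp\|x\|_\alpha^2$ for $x\in\mathbb R^n$, uniformly in $n$.*

*Proof.* Extend $x$ by zero to $\ell^2(\mathbb Z)$, where $\sum_{j\ge1}\Delta_j$ is the identity. Let $\Phi_m$ be the Fourier projection on $\pi2^{-m}<|\omega|\le\pi2^{1-m}$. Then $\sigma^2(x)\asymp\sum_{m\ge1}2^{m\alpha}\|\Phi_mx\|^2$. We claim that

$$\|\Delta_j\Phi_m\|\le C\,2^{-|j-m|/2}.\tag{18}$$

Let $g=\Phi_mg$, and let $\nabla$ be the forward difference. For $j\le m$, the Poincaré inequality on blocks of length $2^j$ gives

$$\|\Delta_jg\|\le C2^j\|\nabla g\|\le C2^{j-m}\|g\|.$$

For $j>m$, write $g=\nabla G$ with $\|G\|\le C2^m\|g\|$. If $I_k$ is the block of $2^m$ integers starting at $k$, then

$$G(k)^2\le2^{1-m}\sum_{I_k}G^2+2^{m+1}\sum_{I_k}g^2.$$

Summing over the multiples $k$ of $2^{j-1}$ gives $\sum_kG(k)^2\le C2^m\|g\|^2$. The block sums of $g$ are differences of these values. Hence $\|\Delta_jg\|^2\le\|E_{j-1}g\|^2\le C2^{m-j}\|g\|^2$, which proves (18).

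Since $|\alpha|<1$, the sequence $2^{\alpha k/2-|k|/2}$ is summable over $\mathbb Z$. Young's convolution inequality, applied with (18) and with its adjoint, gives the two required bounds. □

## Appendix B. Intermediate Results on Wave Packets

We prove Proposition 1. Villemoes [11] compared arbitrary combinations of Walsh packets with orthogonal ones, at a roughly quadratic cost in the number of terms. Here we enclose the tiles in rectangles whose spaces can be assembled in a nearly orthogonal way.

Fix $\beta$ with $\alpha<\beta<1/2$, and put $\gamma=1/2-\beta$. Constants depend only on $\alpha$ and $\beta$.

For a rectangle $R$, let $X(R)$ be the span of the $e_p$ with $p\subset R$. By (14), the tiles in $R$ of any one possible duration give an orthonormal basis of $X(R)$. Define

$$\phi(R)=\big(|R|/\omega_R\big)^\beta.$$

This function is nondecreasing under inclusion, since $|F|/\sup F=1/(l+1)$ for $F=2^{-j}[l,l+1)$. Moreover,

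$$\|h\|_\beta^2\le C\phi(R)\|h\|^2\qquad\text{for }h\in X(R).\tag{19}$$

If $0\notin F$, this holds because $F$ lies in one octave. If $0\in F$, then $\phi(R)=|I|^\beta$, and (19) follows from (15).

For a finite family $\mathcal F$ of rectangles, put

$$X(\mathcal F)=\sum_{R\in\mathcal F}X(R),\qquad\phi(\mathcal F)=\sum_{R\in\mathcal F}\phi(R),\qquad\Theta(\mathcal F)=\sup\{\|h\|_\alpha:h\in X(\mathcal F),\ \|h\|\le1\}.$$

**Rounding and reduction.** Let $Q\ge2$ be a power of two. A *$Q$-rectangle* is a rectangle whose side lengths are integer powers of $Q$. A *$Q$-strip* is a set $\mathbb R_+\times[0,Q^{-k})$ with $k\in\mathbb Z$.

Rounding both sides of a tile $p$ upward to powers of $Q$ encloses it in a $Q$-rectangle of area at most $Q$. This rectangle has $\phi\le Q^\beta\omega_p^{-\beta}$, and it lies in every $Q$-strip that contains $p$.

Call a family $\mathcal F$ of $Q$-rectangles *reduced* if

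$$\sum_{R\in\mathcal F,\ R\subset T}\phi(R)\le\phi(T)\quad\text{for every $Q$-rectangle }T.\tag{20}$$

Suppose that $\mathcal F$ lies in a $Q$-strip $S$ and that $T$ violates (20). By monotonicity of $\phi$, the rectangle $T$ contains at least two members. Replace all members inside $T$ by $T\cap S$. After finitely many such steps we reach a reduced family in $S$. This *reduction* does not increase $\phi(\mathcal F)$ and can only enlarge $X(\mathcal F)$.

For a $Q$-strip $S$, let $\mathcal F|_S$ consist of those sets $R\cap S$, $R\in\mathcal F$, that have area at least one. They are $Q$-rectangles, and $\phi(\mathcal F|_S)\le\phi(\mathcal F)$.

**Lemma 4.** *Let $N$ be a positive integer, and let $\mathcal F$ be a reduced family of $Q$-rectangles, each of area less than $Q^N$. Assume that $\kappa=2N/(Q^\gamma-1)\le1/2$. Then:*

*(i) $\Theta(\mathcal F)\le C\,\phi(\mathcal F)^{\alpha/(2\beta)}$.*

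*(ii) For every $Q$-strip $S$ and every finite set $\mathcal A$ of tiles in $S$,*

$$\Theta(\mathcal F\cup\mathcal A)\le(1+\kappa)\big(\Theta(\mathcal F)+\Theta(\mathcal F|_S\cup\mathcal A)\big).$$

*Proof.* Say that $I\times F$ has *type* $(i,j)$ if $|F|=Q^{-i}$ and $|I|=Q^j$. Members of $\mathcal F$ have $0\le j-i<N$. The *long tiles* of a member are the tiles in it that have its full duration.

Let $\mathcal P$ be the set of long tiles of members that are not contained in a member of greater duration. A long tile omitted from $\mathcal P$ has its packet in $X(R')$ for a member $R'$ of greater duration. By downward induction on duration, the packets of $\mathcal P$ span $X(\mathcal F)$. Assign each $p\in\mathcal P$ to one member of which it is a long tile. Let $Y_{ij}$ be the span of the packets assigned to members of type $(i,j)$. These packets are orthonormal.

We compare $Y_{ij}$ and $Y_{kl}$ for two distinct types with $j\le l$.

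*Case $j=l$.* Distinct tiles of equal duration are disjoint, so the spaces are orthogonal.

*Case $k\le j<l$.* A tile of duration $Q^j$ that meets a rectangle of type $(k,l)$ is contained in it. Tiles of $\mathcal P$ of duration $Q^j$ therefore miss all members of type $(k,l)$. Again the spaces are orthogonal.

*Case $d=k-j\ge1$.* Expand vectors of $Y_{ij}$ in the tiles of duration $Q^j$ that lie in members of type $(i,j)$. Expand vectors of $Y_{kl}$ in the tiles of duration $Q^k$ that lie in members of type $(k,l)$. Partition the plane into cells $K=I_K\times F_K$ of type $(j,k)$. Each tile just mentioned lies in one cell.

Suppose that $K$ contains $a$ tiles of the first kind and $b$ of the second. The first come from $a$ distinct members with a common frequency interval $F\supset F_K$. All these members lie in $I_K\times F$. The second come from $b$ distinct members with a common time interval $I\supset I_K$. All these lie in $I\times F_K$. In both situations the enclosing rectangle $T$ satisfies $\phi(T)\le Q^{d\beta}\phi(R)$ for each member $R$ concerned. By (20), $a,b\le Q^{d\beta}$.

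By (14), the inner products between the two kinds of packets in $K$ have modulus $Q^{-d/2}$. Their matrix thus has norm at most $(abQ^{-d})^{1/2}\le Q^{-\gamma d}$. Different cells are orthogonal, so

$$|\langle h,h'\rangle|\le Q^{-\gamma d}\|h\|\,\|h'\|\qquad\text{for }h\in Y_{ij},\ h'\in Y_{kl}.\tag{21}$$

Each type is separated by a given gap $d$ from at most $2N$ other types, and $2N\sum_{d\ge1}Q^{-\gamma d}=\kappa$. Schur's test now gives

$$\sum_{i,j}\|h_{ij}\|^2\le2\,\Big\|\sum_{i,j}h_{ij}\Big\|^2\qquad\text{for }h_{ij}\in Y_{ij}.\tag{22}$$

To prove (i), expand a unit vector $h\in X(\mathcal F)$ over $\mathcal P$, and group the terms by the member to which they are assigned. By (22), $h=\sum_Rh_R$ with $h_R\in X(R)$ and $\sum_R\|h_R\|^2\le2$. Then (19) and the Cauchy–Schwarz inequality give $\|h\|_\beta^2\le C\phi(\mathcal F)$. Jensen's inequality gives $\|h\|_\alpha\le\|h\|_\beta^{\alpha/\beta}$, and (i) follows.

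To prove (ii), let $S$ have height $Q^{-k}$, and let $E$ average over the dyadic intervals of length $Q^k$. Any $h\in X(\mathcal F\cup\mathcal A)$ can be written as $h=g+g'$, where $g$ uses the tiles of $\mathcal P$ not contained in $S$, and $g'$ uses the other tiles of $\mathcal P$ together with $\mathcal A$. Thus

$$g\in X(\mathcal F),\qquad g'\in X(\mathcal F|_S\cup\mathcal A),\qquad Eg'=g'.$$

Write $g=\sum g_{ij}$ with $g_{ij}\in Y_{ij}$. If $j\ge k$, the tiles used by $g_{ij}$ are disjoint from $S$, so $Eg_{ij}=0$. If $j<k$, repeat the proof of (21), taking as tiles of the second kind those of duration $Q^k$ in $S$. Their packets form an orthonormal basis of the range of $E$, and now $b\le1$. This gives $\|Eg_{ij}\|\le Q^{-\gamma(k-j)}\|g_{ij}\|$. By (22),

$$\|Eg\|\le\frac\kappa2\max_{i,j}\|g_{ij}\|\le\kappa\|g\|.$$

Hence $|\langle g,g'\rangle|\le\kappa\|g\|\,\|g'\|$. Both $\|g\|$ and $\|g'\|$ are therefore at most $(1-\kappa^2)^{-1/2}\|h\|\le(1+\kappa)\|h\|$. The triangle inequality for $\|\cdot\|_\alpha$ gives (ii). □

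A single application of Lemma 4 would need $Q$ to grow with the family. To obtain a uniform constant, we remove the high frequencies in stages, using coarse rounding only where the tiles have small weight.

**Proof of Proposition 1.** A unitary dilation of time by $2$ permutes the wave packets and multiplies both sides of the inequality by $2^\alpha$. It therefore suffices to show that $\Theta(\mathcal A)\le C$ whenever $\sum_{p\in\mathcal A}\omega_p^{-\alpha}\le1$. Define

$$Q_m=2^{2^m},\qquad S_m=\mathbb R_+\times[0,2^{4^m}),\qquad\mathcal A_m=\{p\in\mathcal A:p\subset S_m\},$$

$$\varepsilon_m=\sum_{r\ge m}2^{\beta2^r-(\beta-\alpha)4^r},\qquad\kappa_m=\frac{2^{m+4}}{Q_m^\gamma-1}.$$

Both $S_m$ and $S_{m+1}$ are $Q_m$-strips, and every $Q_{m+1}$-rectangle is a $Q_m$-rectangle. Choose $m_0$, depending only on $\alpha$ and $\beta$, so that $\varepsilon_m\le1$, $\kappa_m\le1/2$ and $Q_m^\beta\ge2$ for all $m\ge m_0$. Choose $m_1>m_0$ with $\mathcal A_{m_1}=\mathcal A$.

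Starting from $\mathcal F_{m_1}=\emptyset$, we construct, for $m=m_1-1,\dots,m_0$, families $\mathcal F_m$ of $Q_m$-rectangles in $S_m$ with $\phi(\mathcal F_m)\le\varepsilon_m$. Suppose that $\mathcal F_{m+1}$ is given. The tiles of $\mathcal A_{m+1}\setminus\mathcal A_m$ have $\omega_p>2^{4^m}$, so the sum of their $\omega_p^{-\beta}$ is at most $2^{-(\beta-\alpha)4^m}$. Round them to $Q_m$-rectangles, add them to $\mathcal F_{m+1}$, and reduce. The resulting family $\mathcal G_m$ lies in $S_{m+1}$ and satisfies $\phi(\mathcal G_m)\le\varepsilon_m$. Set $\mathcal F_m=\mathcal G_m|_{S_m}$.

Every $R\in\mathcal G_m$ has area

$$|R|=\omega_R\,\phi(R)^{1/\beta}\le2^{4^{m+1}}=Q_m^{2^{m+2}}.$$

Lemma 4 therefore applies with $N=2^{m+3}$, and gives

$$\Theta(\mathcal F_{m+1}\cup\mathcal A_{m+1})\le\Theta(\mathcal G_m\cup\mathcal A_m)\le(1+\kappa_m)\Big(C\varepsilon_m^{\alpha/(2\beta)}+\Theta(\mathcal F_m\cup\mathcal A_m)\Big).$$

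The series $\sum\kappa_m$ and $\sum\varepsilon_m^{\alpha/(2\beta)}$ converge. Iterating, we find

$$\Theta(\mathcal A)\le C+C\,\Theta(\mathcal F_{m_0}\cup\mathcal A_{m_0}).$$

Finally, let $Q=Q_{m_0}$. Our normalization implies $\omega_p\ge1$ for all $p\in\mathcal A$, so $\sum_p\omega_p^{-\beta}\le1$. Round the tiles of $\mathcal A_{m_0}$, add them to $\mathcal F_{m_0}$, and reduce. The resulting family lies in $S_{m_0}$ and has $\phi\le1+Q^\beta\le Q^{2\beta}$. Its members have area at most $Q^{2^{m_0}+2}$. Lemma 4(i), with $N=2^{m_0+3}$, gives $\Theta(\mathcal F_{m_0}\cup\mathcal A_{m_0})\le CQ^\alpha$. Since $m_0$ depends only on $\alpha$ and $\beta$, the proof is complete. □
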